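# Conditionally unbiased single backward draws in the PaRIS algorithm: a three-halves law

Claude

*Autonomous unpublished manuscript*

**Abstract.** The PaRIS smoother of Olsson and Westerborn is stable with two independent backward draws per particle, whereas with one draw its variance grows quadratically in time. We ask how much is gained by keeping one draw and coupling the draws of the $N$ particles. Each draw must retain its correct distribution given the forward pass and the earlier draws. For transition and emission densities bounded above and below, we construct an online coupling under which at least order $N/\sqrt t$ ancestors survive $t$ steps and coalescence takes at least order $N^2$ steps. For additive functionals with bounded terms, the variance due to backward sampling is then $O(t^{3/2}/N)$. Conversely, in every nondegenerate model of this kind with finitely many regimes, with data generated by the model, no such coupling with bounded look-ahead improves these orders. For the variance, the converse concerns the worst additive functional and requires an atomless state space and $t\le N^2$.

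## 1 Introduction

This paper concerns particle-based online smoothing in *hidden Markov models* (HMMs), and more precisely the price of allowing each particle only one backward draw.

In an HMM, a Markov chain $\{X_t\}$ on a space $\mathsf X$ is seen only through conditionally independent observations $\{Y_t\}$. Write $\phi_{0:t}$ for the law of $X_{0:t}$ given $Y_{0:t}$. Likelihood-based inference calls for the recursive computation of $\phi_{0:t}h_t$ for *additive functionals*

$$h_t(x_{0:t})=\sum_{s=0}^{t-1}\tilde h_s(x_s,x_{s+1}).\tag{1.1}$$

The *particle-based, rapid incremental smoother* (PaRIS) of Olsson and Westerborn [17] does this alongside a particle filter with $N$ particles. Every new particle draws $\tilde N$ predecessors from a backward kernel and averages their updated statistics. The central finding of [17] is a dichotomy. For $\tilde N\ge2$ the asymptotic variance is linear in $t$ under strong mixing. For $\tilde N=1$ the ancestral lines merge and the variance is quadratic in $t$.

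The backward draws in [17] are conditionally independent. However, the fact that PaRIS averages to the forward-filtering backward-smoothing (FFBSm) estimator uses only their marginal distributions. One may therefore stratify the draws, make them antithetic, or couple them according to the genealogy built so far. *What is the best that a single draw can achieve when this freedom is fully used? In particular, can such a coupling replace the second draw?*

### 1.1 Previous work

FFBSm and its simulation-based counterpart are analyzed in [7, 9]. Dau and Chopin [6] prove non-asymptotic stability for a large family of backward smoothers that includes PaRIS. Their particles act conditionally independently, and their support condition excludes a single draw. AdaSmooth [16] saves work by using a second predecessor only at selected times.

With one independent draw, the lines have the same law as the genealogy of the bootstrap filter. Jacob, Murray and Rubenthaler [13] bound the expected distance to its most recent common ancestor by $O(N\log N)$ and its expected size by $t+O(N\log N)$. Kingman-type limits for such genealogies are studied in [14], and for low-variance resampling schemes in [4]. These works analyze given schemes and do not optimize over couplings.

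For a fixed stochastic matrix, Grimmett and Holmes [11] ask which couplings of the rows prevent coalescence altogether. Our question is quantitative, the matrices change with time, and the coupling may depend on the past. We know of no earlier determination of the optimal rate.

### 1.2 Our approach

Call the descendants of an initial particle a *family*. If every draw has the correct conditional marginal, then the size of a family, weighted by the smoothing weights, is a martingale. With independent draws, the variance of its increments is proportional to the family size. We construct a coupling that keeps this variance bounded for all families at once.

The obstacle is that the smoothing weights depend on future observations. We show that they are bounded linear functionals of bounded vectors which are already available, with no smoothness assumption on the model. We balance these vectors by the Gram–Schmidt walk of Bansal, Dadush, Garg and Lovett [1]. Repeated halving is borrowed from discrepancy theory and kernel thinning [15, 10], and the device of appending coordinate vectors from [12]. Grouping particles by initial ancestor is familiar from variance estimation [5].

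The converse rests on the fact that numbers of descendants are integers. Rounding errors are unavoidable, and with bounded look-ahead they cannot be steered into a direction which the smoothing weights ignore. Families then die out at least at the rate $t^{-1/2}$ known from coalescing random walks on the line [3].

In summary, for the models and couplings covered by Theorem 4, and for large $N$ and $t$,

- the largest attainable expected number of surviving initial ancestors is of order $1+N/\sqrt t$;
- the longest attainable expected coalescence time is of order $N^2$;
- the largest attainable expected support contains order $t+N\sqrt t$ particles;
- on an atomless state space, the smallest attainable worst-case variance due to backward sampling is of order $t\min\{1,\sqrt t/N\}$.

### 1.3 Outline

Section 2 introduces the model and the class of couplings. Section 3 presents the algorithm and the theorems, Section 4 gives two examples, and Section 5 concludes. The proofs are in Appendix A, and the results quoted from the literature are stated in Appendix B.

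## 2 Preliminaries

### 2.1 Notation

We write $[N]=\{1,\dots,N\}$, $\#$ for cardinality, $\|\cdot\|$ for the Euclidean norm and $|\cdot|$ for the $\ell^1$ norm. Coordinate vectors are denoted by $\mathbf e_k$. The positive constants $c$ and $C$ may change from line to line. They never depend on $N$, on time indices or on the coupling.

### 2.2 Hidden Markov models

The state chain has initial law $\chi$ and transition density $q$ with respect to a measure $\mu$. Given the states, $Y_t$ has density $g(X_t,\cdot)$. We work under the following strong mixing condition. Unlike the one in [17], it includes a pointwise lower bound on $g$.

**Assumption 1.** There are positive constants such that $\underline\varepsilon\le q\le\bar\varepsilon$ and $\underline\delta\le g\le\bar\delta$. We put $R=\bar\varepsilon\bar\delta/(\underline\varepsilon\,\underline\delta)$.

### 2.3 Particle-based smoothing

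The bootstrap filter draws $\xi_0^1,\dots,\xi_0^N$ independently from $\chi$. At time $t$ it forms normalized weights $\omega_t^j\propto g(\xi_t^j,Y_t)$. It then draws $\xi_{t+1}^1,\dots,\xi_{t+1}^N$ conditionally independently from the density $\sum_j\omega_t^jq(\xi_t^j,\cdot)$. Let $\mathcal F$ be the $\sigma$-field generated by all observations and all particle positions.

The *backward matrices* are

$$\Lambda_t(i,j)=\frac{\omega_t^j\,q(\xi_t^j,\xi_{t+1}^i)}{\sum_{j'}\omega_t^{j'}q(\xi_t^{j'},\xi_{t+1}^i)}.$$

They define a law on index paths,

$$\Pi_t(i_{0:t})=\omega_t^{i_t}\prod_{s<t}\Lambda_s(i_{s+1},i_s).$$

Its image under $i_{0:t}\mapsto(\xi_0^{i_0},\dots,\xi_t^{i_t})$ is the FFBSm approximation $\phi^N_{0:t}$. Its marginals, the *smoothing weights*, satisfy $\pi_{t|t}=\omega_t$ and $\pi_{s|t}=\pi_{s+1|t}\Lambda_s$. Under Assumption 1,

$$\Lambda_s(i,j),\ \pi_{s|t}(j)\in\Big[\frac1{RN},\frac RN\Big].\tag{2.1}$$

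### 2.4 Single-draw rules

A *rule* is a sequence of random vectors $J_t\in[N]^N$, $t\ge1$, where $J_t^i$ is the predecessor chosen by particle $i$ at time $t$. It has *delay* $\ell\geq 0$ if $J_t$ is a measurable function of $Y_{0:t+\ell}$, $\xi_{0:t+\ell}$ and a random seed $V$ independent of $\mathcal F$. It is *conditionally unbiased* if

$$\mathbb P(J_{t+1}^i=j\mid\mathcal F,J_{1:t})=\Lambda_t(i,j)\qquad\text{for all }t,i,j.\tag{2.2}$$

The dependence between the coordinates of $J_{t+1}$ is unrestricted. PaRIS with $\tilde N=1$ is the case of independent coordinates. The class also contains inversion sampling driven by any coupled, marginally uniform variables, with the predecessors ordered in any way determined by the past.

The *ancestral line* of particle $i$ at time $t$ is $B_t^i=(B^i_{0,t},\dots,B^i_{t,t})$, where $B^i_{t,t}=i$ and $B^i_{s,t}=J_{s+1}^{B^i_{s+1,t}}$. Iterating (2.2) gives

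$$\mathbb P(B_t^{i_t}=i_{0:t}\mid\mathcal F)=\prod_{s<t}\Lambda_s(i_{s+1},i_s).\tag{2.3}$$

The estimator and its backward sampling error are

$$\hat\phi_{0:t}h=\sum_i\omega_t^i\,h\big(\xi_0^{B^i_{0,t}},\dots,\xi_t^{B^i_{t,t}}\big),\qquad\Delta_t(h)=\hat\phi_{0:t}h-\phi^N_{0:t}h .$$

For (1.1), the estimator equals $\sum_i\omega_t^i\tau_t^i$, where $\tau_0^i=0$ and

$$\tau_{t+1}^i=\tau_t^{J^i_{t+1}}+\tilde h_t\big(\xi_t^{J^i_{t+1}},\xi^i_{t+1}\big).\tag{2.4}$$

By (2.3), $\mathbb E[\Delta_t(h)\mid\mathcal F]=0$. The mean squared error of $\hat\phi_{0:t}h$ is thus that of FFBSm plus $\mathbb E\Delta_t(h)^2$.

As in [17], let $\mathsf A_{s,t}=\{B^i_{s,t}:i\in[N]\}$ be the set of particles of time $s$ that are still in use at time $t$. We assess a rule by $\#\mathsf A_{s,t}$ and by

$$T=\inf\{t:\#\mathsf A_{0,t}=1\},\qquad S_t=\sum_{s=0}^t\#\mathsf A_{s,t},\qquad\mathcal R_t=\sup_{h_t}\mathbb E\Delta_t(h_t)^2 .$$

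The supremum is over measurable functionals (1.1) whose terms take values in $[-1,1]$. It is taken after the rule has been fixed.

## 3 Main results

### 3.1 The balanced rule

Attach to particle $j$ at time $s$ the vector

$$U_s^j=\frac1{\sqrt2R}\Big(N\omega_s^j,\ \sqrt N\Lambda_s(1,j),\dots,\sqrt N\Lambda_s(N,j)\Big)\in\mathbb R^{N+1}.$$

By (2.1), $\|U_s^j\|\le1$. For every horizon $t\ge s$ there is an $\mathcal F$-measurable vector $\vartheta_{s|t}$ such that

$$N\pi_{s|t}(j)=\langle U_s^j,\vartheta_{s|t}\rangle\quad\text{for all }j,\qquad\|\vartheta_{s|t}\|\le\sqrt2R^2.\tag{3.1}$$

Indeed, take $\vartheta_{s|s}=\sqrt2R\,(1,0,\dots,0)$, and $\vartheta_{s|t}=\sqrt2R\,(0,\sqrt N\pi_{s+1|t})$ for $t>s$. Balancing the vectors $U_s^j$ therefore balances the smoothing weights for every horizon and every continuation of the data. The next lemma provides the balancing.

**Lemma 1.** *Let $U^1,\dots,U^N$ be Euclidean vectors of norm at most one, and let $(p_{ik})_{k=0}^m$ be a probability vector for each $i$. There are random colours $\gamma_i\in\{0,\dots,m\}$ such that the variables $\zeta_{ik}=\mathbb 1\{\gamma_i=k\}-p_{ik}$ have mean zero and, for all reals $x_{ik}$ and vectors $\theta_k$,*

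$$\mathbb E\Big(\sum_{i,k}\zeta_{ik}x_{ik}\Big)^2\le C\sum_{i,k}p_{ik}x_{ik}^2,\tag{3.2}$$

$$\mathbb E\Big(\sum_{i,k}\zeta_{ik}\langle U^i,\theta_k\rangle\Big)^2\le C\sum_k\|\theta_k\|^2,\tag{3.3}$$

$$\mathbb E\Big(\sum_{i}\zeta_{ik}\langle U^i,\theta_k\rangle\Big)^4\le C\|\theta_k\|^4\quad\text{for each }k.\tag{3.4}$$

*The constant $C$ is universal.*

At time $s$, let $\mathsf F_1,\dots,\mathsf F_m$ be the nonempty families, that is, the classes of particles $j$ sharing the same $B^j_{0,s}$. Split each row of the backward matrix as $\Lambda_s(i,\cdot)=\sum_{k=0}^m\lambda_{ik}$, where

$$\lambda_{i0}(j)=\frac1{2RN\,\#\mathsf F_k}\quad(j\in\mathsf F_k),\qquad\lambda_{ik}(j)=\{\Lambda_s(i,j)-\lambda_{i0}(j)\}\,\mathbb 1\{j\in\mathsf F_k\}\quad(k\ge1).\tag{3.5}$$

By (2.1), $\lambda_{ik}\ge1/(2RN)$ on $\mathsf F_k$ for $k\geq1$. Let $p_{ik}$ be the total mass of $\lambda_{ik}$, and put $\nu_{ik}=\lambda_{ik}/p_{ik}$. Then $p_{i0}=m/(2RN)$, and $\nu_{i0}$ picks a uniform family followed by a uniform member.

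> **Algorithm 1** (balanced backward sampling, from time $s$ to $s+1$)
>
> 1. On receiving $Y_{s+1}$, compute $\omega_{s+1}$, generate $\xi_{s+2}$, and form the vectors $U^i_{s+1}$.
> 2. Form $p_{ik}$ and $\nu_{ik}$ from (3.5).
> 3. Draw colours $\gamma_1,\dots,\gamma_N$ by Lemma 1, applied with $U^i=U^i_{s+1}$.
> 4. Given the colours, draw $J^i_{s+1}\sim\nu_{i\gamma_i}$ independently over $i$.
> 5. Let particle $i$ join the family of $J^i_{s+1}$, and apply (2.4).

This rule is conditionally unbiased and does not depend on the functional or the horizon. Formally its delay is one, because it uses $\xi_{s+2}$, but it uses no future observation. Colour $0$ adds a little independent noise to each family. This is what allows us to bound the variance of a sum over families by a multiple of the sum of the variances.

### 3.2 Theoretical results

#### 3.2.1 Performance of the balanced rule

In the following two results the observations may be fixed or random, and the constants depend only on $R$.

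**Theorem 2.** *Let Assumption 1 hold. For all $N\ge2$ and $t\ge1$, Algorithm 1 satisfies, almost surely,*

*(i)* $\ \mathbb E[(\#\mathsf A_{0,t})^{-2}\mid\mathcal F]\le Ct/N^2$;

*(ii) for every measurable $h:\mathsf X^{t+1}\to\mathbb R$,*

$$\mathbb E[\Delta_t(h)^2\mid\mathcal F]\le C\,\frac{\sqrt t}N\,\Big\{\phi^N_{0:t}\big[(h-\phi^N_{0:t}h)^4\big]\Big\}^{1/2}.$$

Part (ii) does not require $h$ to be additive.

**Corollary 3.** *Under the hypotheses of Theorem 2,*

$$\mathbb E\#\mathsf A_{0,t}\ge c\Big(1+\frac N{\sqrt t}\Big),\qquad\mathbb ET\ge cN^2,\qquad\mathbb ES_t\ge c(t+N\sqrt t),\qquad\mathcal R_t\le Ct\min\Big\{1,\frac{\sqrt t}N\Big\}.$$

#### 3.2.2 Optimality

**Assumption 2.** The space $\mathsf X$ is partitioned into $d\ge2$ measurable sets, called *regimes*, and the following hold.

(i) The densities $q(x,x')$ and $g(x,y)$ depend on $x$ and $x'$ only through their regimes. The regime transition matrix $P$ has positive entries and is invertible.

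(ii) The observations are generated by the model. Given any regime of $X_t$, the normalized likelihood vector $G_t$, with coordinates $G_t^a=g(a,Y_t)/\sum_bg(b,Y_t)$, has a bounded density on the $(d-1)$-dimensional simplex.

**Theorem 4.** *Let Assumptions 1 and 2 hold and fix $\ell\ge0$. There are constants $c,C,N_0$, depending only on the model and $\ell$, such that the following hold for every $N\ge N_0$ and every conditionally unbiased rule with delay $\ell$.*

*(i) For all $0\le s<t$,*

$$\mathbb E\#\mathsf A_{s,t}\le C\Big(1+\frac N{\sqrt{t-s}}\Big),\qquad\mathbb ET\le CN^2,\qquad\mathbb ES_t\le C(t+N\sqrt t).$$

*(ii) If, moreover, $\mathsf X$ is a Borel subset of a Euclidean space and $\mu$ has no atoms, then for all $t\ge N_0$,*

$$\mathcal R_t\ge c\,t\min\Big\{1,\frac{\sqrt t}N\Big\}.$$

The expectations include the observations. No limit is placed on the memory or computing time of the rule, and it may be designed for a given horizon. For $\ell\ge1$ the class contains Algorithm 1, so all four orders in Corollary 3 are then optimal within it.

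#### 3.2.3 Computational complexity

For a general model, the construction in Lemma 1 takes a number of operations polynomial in $N$. It identifies the optimal rate but is not a practical competitor to two independent draws. In the models of Theorem 4, the optimum is attained at linear cost.

**Proposition 5.** *Under Assumptions 1 and 2(i), Algorithm 1 has a version using $O(dN)$ arithmetic operations and random draws per step, for which Theorem 2 and Corollary 3 hold with constants depending on $R$ and $d$.*

## 4 Examples

**A two-regime model.** Let $\mathsf X=\mathsf Y=[-1,1]$, with uniform reference probability measures and $\operatorname{sgn}(0)=1$. For $\alpha,\alpha'\in(0,1)$, put

$$q(x,x')=1+\alpha\operatorname{sgn}(x)\operatorname{sgn}(x'),\qquad g(x,y)=1+\alpha'y\operatorname{sgn}(x).$$

The regimes are the two signs, $\det P=\alpha$, and $G_t^\pm=(1\pm\alpha'Y_t)/2$. All hypotheses of Theorem 4 hold. For any fixed delay $\ell\ge1$, $N\geq N_0$ and $N_0\le t\le N^2$, the best value of $\mathcal R_t$ is therefore of order $t^{3/2}/N$.

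**A degenerate model.** If $q$ and $g$ are constant, then $\Lambda_t\equiv1/N$. Independent uniform permutations $J_t$ satisfy (2.2) and never lose an ancestor. Thus Theorem 4 cannot hold under Assumption 1 alone.

## 5 Conclusions

The quadratic variance growth of single-draw PaRIS is a consequence of independence. Under Assumption 1, coupling lowers the exponent to $3/2$ and postpones coalescence to order $N^2$ steps. In nondegenerate regime models, conditionally unbiased couplings with bounded delay can do no better. Within this class, the second draw of [17] remains necessary for a variance that is linear in time uniformly over additive functionals.

The converse has a definite scope. Condition (2.2) is stronger than its consequence (2.3), and we claim nothing about rules satisfying only the latter. The variance lower bound does not apply to one prescribed functional, to which a rule could be tuned. Finally, we have not determined the optimal rate for individual smooth models on connected state spaces.

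## Appendix A. Proofs

### A.1 Proof of Lemma 1

Let $n_*$ be the least integer with $2^{n_*}\ge N(m+1)$. Independently for each $i$, draw a list of $2^{n_*}$ colours from $p_{i\cdot}$ by systematic sampling. The relative frequency $z^{n_*}_{ik}$ of colour $k$ in list $i$ has mean $p_{ik}$ and differs from it by at most $2^{-n_*}$. Independence and Jensen's inequality give

$$\mathbb E\Big(\sum_{i,k}(z^{n_*}_{ik}-p_{ik})x_{ik}\Big)^2\le\sum_{i,k}p_{ik}x_{ik}^2 .$$

Moreover, deterministically,

$$\Big|\sum_{i,k}(z^{n_*}_{ik}-p_{ik})\langle U^i,\theta_k\rangle\Big|\le\max_k\|\theta_k\|.$$

We now halve all lists simultaneously until one colour remains in each. Suppose that the lists have length $2^n$ and frequencies $z^n$. Pair the entries within each list. To a pair $\kappa$ in list $i$, with colours $(k,k')$, attach

$$w_\kappa=3^{-1/2}\big(U^i\otimes(\mathbf e_k-\mathbf e_{k'}),\ \mathbf e_\kappa\big),\qquad\|w_\kappa\|\le1 .$$

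Draw signs $\epsilon_\kappa$ for all these vectors by Theorem B.1. Keep $k$ if $\epsilon_\kappa=1$, and $k'$ otherwise. The signed sum of the vectors has mean zero, so its last block shows that each sign has mean zero.

The pair $\kappa$ contributes $2^{-n}\epsilon_\kappa(\mathbf e_k-\mathbf e_{k'})$ to $z^{n-1}_{i\cdot}-z^n_{i\cdot}$. Hence $\mathbb Ez^n=p$ for all $n$. Testing the first block against $(\theta_k)_k$ shows that the $L^4$ norm of

$$\sum_{i,k}(z^{n-1}_{ik}-z^n_{ik})\langle U^i,\theta_k\rangle$$

is at most $C2^{-n}(\sum_k\|\theta_k\|^2)^{1/2}$. Testing the last block against $(x_{ik}-x_{ik'})_\kappa$ gives

$$\mathbb E\Big(\sum_{i,k}(z^{n-1}_{ik}-z^n_{ik})x_{ik}\Big)^2\le C4^{-n}\,\mathbb E\sum_\kappa(x_{ik}-x_{ik'})^2\le C2^{-n}\sum_{i,k}p_{ik}x_{ik}^2 .$$

Let $\gamma_i$ be the last colour in list $i$, so that $\zeta=z^0-p$. Summing over $n$ by Minkowski's inequality proves (3.2)–(3.4). ∎

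### A.2 Proof of Theorem 2

Throughout this subsection we condition on $\mathcal F$, fix $t$, and write $\pi_s=\pi_{s|t}$.

Consider first one step $s<t$, conditionally also on $J_{1:s}$. For an array $x=x(i,j)$, define

$$\mathcal V_s(x)=\operatorname{Var}\sum_i\pi_{s+1}(i)\,x(i,J^i_{s+1}),\qquad\mathcal N_s(x)=\sum_{i,j}\pi_{s+1}(i)\Lambda_s(i,j)\,x(i,j)^2 .$$

Let $x^{(k)}(i,j)=x(i,j)\mathbb 1\{j\in\mathsf F_k\}$. A function of $j$ alone is regarded as an array.

**Lemma 6.**

*(a) For every array $x$, $\mathcal V_s(x)\le C\mathcal N_s(x)/N$.*

*(b) For every function $f=f(j)$, $\mathcal V_s(f)\le C\sum_{k=1}^m\mathcal V_s(f^{(k)})$.*

*(c) For every $k\ge1$, the fourth central moment of $\sum_iN\pi_{s+1}(i)\mathbb 1\{J^i_{s+1}\in\mathsf F_k\}$ is at most $C$.*

*Proof.* Write $\pi_i=\pi_{s+1}(i)$ and $x_i=x(i,\cdot)$. Conditioning on the colours yields

$$\mathcal V_s(x)=\mathbb E\Big(\sum_{i,k}\zeta_{ik}\,\pi_i\,\nu_{ik}(x_i)\Big)^2+\sum_{i,k}\pi_i^2p_{ik}\operatorname{Var}_{\nu_{ik}}(x_i).\tag{A.1}$$

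(a) By (3.2), the right-hand side is at most $C\sum_{i,k}\pi_i^2p_{ik}\nu_{ik}(x_i^2)$. Now use $\sum_kp_{ik}\nu_{ik}=\Lambda_s(i,\cdot)$ and $\pi_i\le R/N$.

(b) The case $m=1$ is trivial, so let $m\ge2$. Let $\bar f_k$ be the unweighted mean of $f$ on $\mathsf F_k$, and let $\bar f$ be the function equal to $\bar f_k$ on $\mathsf F_k$. Put

$$\mathcal E_k=N^{-2}\Big\{\bar f_k^2+\sum_{j\in\mathsf F_k}(f(j)-\bar f_k)^2\Big\}.$$

By (a) and (2.1), $\mathcal V_s(f-\bar f)\le C\sum_k\mathcal E_k$.

Next apply (A.1) to $\bar f$. We have $\nu_{ik}(\bar f)=\bar f_k$ for all $k\geq0$, where $\bar f_0=m^{-1}\sum_{k\ge1}\bar f_k$. By (3.1), and (3.3) with $\theta_k=\bar f_k\vartheta_{s+1|t}/N$, the first term is at most $CN^{-2}\sum_{k\ge1}\bar f_k^2$. Only colour $0$ contributes to the second term, which is at most

$$\sum_i\pi_i^2\,\frac m{2RN}\,\frac1m\sum_{k\ge1}\bar f_k^2\le N^{-2}\sum_{k\ge1}\bar f_k^2 .$$

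Hence $\mathcal V_s(f)\le2\mathcal V_s(f-\bar f)+2\mathcal V_s(\bar f)\le C\sum_k\mathcal E_k$.

In the other direction, for each $k\ge1$ and each $i$,

$$p_{ik}\operatorname{Var}_{\nu_{ik}}(f^{(k)})=\min_y\sum_{j\in\mathsf F_k}\lambda_{ik}(j)(f(j)-y)^2\ge\frac1{2RN}\sum_{j\in\mathsf F_k}(f(j)-\bar f_k)^2,$$

$$p_{i0}\operatorname{Var}_{\nu_{i0}}(f^{(k)})\ge\frac m{2RN}\cdot\frac1m\Big(1-\frac1m\Big)\bar f_k^2\ge\frac{\bar f_k^2}{4RN}.$$

Since $\sum_i\pi_i^2\ge1/N$, the second term of (A.1) gives $\mathcal V_s(f^{(k)})\ge\mathcal E_k/(4R)$. This proves (b).

(c) The centred variable is

$$\sum_iN\pi_i\zeta_{ik}+\frac1m\sum_iN\pi_i\zeta_{i0}+\sum_{i:\gamma_i=0}N\pi_i\Big(\mathbb 1\{J^i_{s+1}\in\mathsf F_k\}-\frac1m\Big).$$

The first two sums have bounded fourth moments by (3.1) and (3.4). Let $Q=\#\{i:\gamma_i=0\}$. Given the colours, the third sum has independent centred terms, so its fourth moment is at most $R^4\{Q/m+3(Q/m)^2\}$. Finally, $\mathbb EQ=m/(2R)$, and $\operatorname{Var}Q\le Cm$ by (3.2). ∎

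From now on, label the families by their founders: $\mathsf F^k_s=\{j:B^j_{0,s}=k\}$ for $k\in[N]$. Empty families contribute zero to all sums.

**Proof of (i).** By (2.2), $W_s^k=N\pi_s(\mathsf F_s^k)$ is a nonnegative martingale for $s\le t$. It starts at a value at most $R$, and it is either zero or at least $1/R$. By Lemma 6(c), the conditional second and third absolute moments of its next increment are at most $C\mathbb 1\{W_s^k>0\}$. Expanding the cube gives

$$\mathbb E[(W^k_{s+1})^3\mid J_{1:s}]\le(W_s^k)^3+CW_s^k .$$

Thus $\mathbb E(W_t^k)^3\le Ct$. The final family weights $w_k=W_t^k/N$ therefore satisfy

$$\mathbb E\sum_kw_k^3\le Ct/N^2.\tag{A.2}$$

These weights sum to one, and exactly $\#\mathsf A_{0,t}$ of them are nonzero. Hence $\sum_kw_k^3\ge(\#\mathsf A_{0,t})^{-2}$, which proves (i).

**Proof of (ii).** Let $H(i_{0:t})=h(\xi_0^{i_0},\dots,\xi_t^{i_t})-\phi^N_{0:t}h$. Let $H_s(i_{0:s})$ be its conditional expectation under $\Pi_t$ given the first $s+1$ indices. Define

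$$f_s(j)=H_s(B_s^j),\qquad r_s(i,j)=H_{s+1}(B_s^j,i)-H_s(B_s^j),\qquad Z_s^k=\sum_{j\in\mathsf F_s^k}\pi_s(j)f_s(j).$$

Under $\Pi_t$ the indices form a Markov chain, which moves from $j$ at time $s$ to $i$ at time $s+1$ with probability $\pi_{s+1}(i)\Lambda_s(i,j)/\pi_s(j)$. Hence $\sum_i\pi_{s+1}(i)\Lambda_s(i,j)r_s(i,j)=0$ for each $j$. Since

$$Z^k_{s+1}=\sum_i\pi_{s+1}(i)\,(f_s+r_s)^{(k)}(i,J^i_{s+1}),$$

each $Z^k$ is a martingale. Also $\sum_kZ_0^k=0$ and $\sum_kZ_t^k=\Delta_t(h)$. Therefore

$$\mathbb E\Delta_t(h)^2=\sum_{s<t}\mathbb E\mathcal V_s(f_s+r_s),\qquad\sum_{s<t}\mathbb E\mathcal V_s\big((f_s+r_s)^{(k)}\big)\le\mathbb E(Z_t^k)^2 .$$

We have $\mathcal V_s(x\pm x')\le2\mathcal V_s(x)+2\mathcal V_s(x')$ and $\sum_k\mathcal N_s(r_s^{(k)})=\mathcal N_s(r_s)$. Parts (a) and (b) of Lemma 6 then give

$$\mathcal V_s(f_s+r_s)\le C\sum_k\mathcal V_s(f_s^{(k)})+\frac CN\mathcal N_s(r_s)\le C\sum_k\mathcal V_s\big((f_s+r_s)^{(k)}\big)+\frac CN\mathcal N_s(r_s).$$

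By (2.3), $\mathbb E\mathcal N_s(r_s)=\Pi_t[(H_{s+1}-H_s)^2]$, and these terms sum to at most $\Pi_t[H^2]$. Consequently,

$$\mathbb E\Delta_t(h)^2\le C\,\mathbb E\sum_k(Z_t^k)^2+\frac CN\,\Pi_t[H^2].\tag{A.3}$$

Hölder's inequality gives

$$(Z_t^k)^2\le w_k^{3/2}\Big\{\sum_{j\in\mathsf F_t^k}\omega_t^jH(B_t^j)^4\Big\}^{1/2}.$$

By the Cauchy–Schwarz inequality, (2.3) and (A.2),

$$\mathbb E\sum_k(Z_t^k)^2\le\Big(\mathbb E\sum_kw_k^3\Big)^{1/2}\Pi_t[H^4]^{1/2}\le C\frac{\sqrt t}N\,\Pi_t[H^4]^{1/2}.$$

Insert this into (A.3) and use $\Pi_t[H^2]\le\Pi_t[H^4]^{1/2}$. ∎

### A.3 Proof of Corollary 3

The first bound follows from Theorem 2(i), Jensen's inequality and $\#\mathsf A_{0,t}\ge1$. The second follows from $\mathbb P(T\le t)=\mathbb P(\#\mathsf A_{0,t}=1)\le Ct/N^2$. The third follows from $\#\mathsf A_{s,t}\ge\#\mathsf A_{0,t}$.

For the last, take $h=h_t$ in the definition of $H$, and reveal the indices under $\Pi_t$ in reverse order. By (2.1), each $\Lambda_s$ contracts oscillations by the factor $1-1/R$. The increments of the resulting Doob martingale of $H$ are thus bounded by

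$$2+2\sum_{n\ge0}(1-1/R)^n=2+2R .$$

The Azuma–Hoeffding inequality gives $\Pi_t[H^4]\le Ct^2$, so Theorem 2(ii) yields $\mathcal R_t\le Ct^{3/2}/N$. Jensen's inequality and (2.3) also give $\mathbb E[\Delta_t(h_t)^2\mid\mathcal F]\le\Pi_t[H^2]\le Ct$. ∎

### A.4 Proof of Theorem 4

Constants may now depend on the model and on $\ell$, and $N$ is taken sufficiently large. Put

$$\mathcal G_v^-=\sigma(V,Y_{0:v-1},\xi_{0:v}),\qquad\mathcal G_v=\mathcal G_v^-\vee\sigma(Y_v).$$

Then $J_v$ is $\mathcal G_{v+\ell}$-measurable.

#### A.4.1 Reduction to regime counts

Let $n_v$ be the row vector counting the particles of time $v$ in each regime. Define

$$\eta_v=\frac{n_v}N,\qquad z_v^a=\frac{G_v^a}{\eta_v\cdot G_v},\qquad p_{v+1}=\eta_v\operatorname{diag}(z_v)P,\qquad\rho_{v+1}^b=\frac{\eta_{v+1}^b}{p_{v+1}^b},$$

$$M_v=\operatorname{diag}(z_v)\,P\operatorname{diag}(\rho_{v+1}).$$

The matrix $M_v$ is $\mathcal G^-_{v+1}$-measurable. If $\xi_v^j$ is in regime $a$ and $\xi^i_{v+1}$ is in regime $b$, then

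$$\Lambda_v(i,j)=\frac{z_v^aP(a,b)}{Np_{v+1}^b}.\tag{A.4}$$

The right-hand side lies in $[1/(RN),R/N]$ for all $a,b$, whether or not these regimes are occupied. The entry $M_v(a,b)$ is $n_{v+1}^b$ times this quantity. Hence the row sums of $M_v$ lie in $[1/R,R]$, and $n_vM_v=n_{v+1}$. The entries of $z_v$ also lie in $[1/R,R]$.

For a horizon $t$, define column vectors by $\beta_t=z_t$ and $\beta_v=M_v\beta_{v+1}$. By induction $n_v\beta_v=N$, and so all entries of $\beta_v$ lie in $[1/R,R]$.

We use two sources of randomness.

**(F1)** *Given $\mathcal G_v^-$ and all observations after time $v$, the vector $G_v$ has a density bounded by $C$.* Indeed, given $Y_{0:v-1}$, the pair $(V,\xi_{0:v})$ is independent of the remaining observations. Given all other observations, the law of $Y_v$ is a mixture of the $d$ emission laws.

**(F2)** *Given $\mathcal G_v$, the count $n_{v+1}^b$ is binomial with parameters $N$ and $p_{v+1}^b\in[\underline p,1-\underline p]$,* where $\underline p=\min_{a,b} P(a,b)$.

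Let $O_v=\{\min_b\rho_v^b\ge1/2\}\in\mathcal G_v^-$. By (F2) and Hoeffding's inequality,

$$\mathbb P(O_v^{\mathsf c}\mid\mathcal G_{v-1})\le Ce^{-cN}.\tag{A.5}$$

On $O_v$ we have $\min_a\eta_v^a\ge\underline p/2$. Since $P$ is invertible, on $O_v$ we also have $|xM_{v-1}|\ge c|x|$ for every row vector $x$.

#### A.4.2 Two preparatory lemmas

The first lemma shows that expected numbers of descendants are often far from integers.

**Lemma 7.** *For every $\kappa>0$ there is $\delta>0$ such that the following holds for large $N$. If $v\ge1$ and $K\in\mathbb Z^d$ is a $\mathcal G_v^-$-measurable row vector, then on the event*

$$O_v\cap\{0\le K\le n_v,\ 1\le|K|\le(1-\kappa)N\}\tag{A.6}$$

*we have $\mathbb P(\operatorname{dist}(KM_v,\mathbb Z^d)\ge\delta\mid\mathcal G_v^-)\ge\delta$, the distance being in $\ell^1$.*

*Proof.* We work conditionally on $\mathcal G_v^-$. The constant $c_0$ is chosen in the first case.

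*Case $|K|\le c_0\sqrt N$.* The vector $z_v$ lies in a bounded part of the hyperplane $\{z:\eta_v\cdot z=1\}$. The map $z\mapsto z/|z|$, which recovers $G_v$, is Lipschitz there. By (F1), $z_v$ therefore has a density bounded by $C$ on this hyperplane.

Choose $a$ with $K^a\ge1$ and any $a'\ne a$. The direction $w=\eta_v^{a'}\mathbf e_a-\eta_v^a\mathbf e_{a'}$ is tangent to the hyperplane, has norm at most one, and satisfies $|K\operatorname{diag}(w)P|\ge c$. So for some $b$, the linear function $\Phi(z)=(K\operatorname{diag}(z)P)^b$ has absolute slope $\sigma\ge c$ in direction $w$.

On a segment of length $C$ in that direction, the set where $\operatorname{dist}(\Phi,\mathbb Z)<2\delta_1$ has length at most $(C\sigma+2)\,4\delta_1/\sigma$, for $\delta_1\le1/4$. By Fubini's theorem we can fix $\delta_1>0$ such that

$$\mathbb P\big(\operatorname{dist}(\Phi(z_v),\mathbb Z)<2\delta_1\big)\le1/4 .$$

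Now $(KM_v)^b=\Phi(z_v)\rho^b_{v+1}$. By (F2),

$$\mathbb E\big|\Phi(z_v)(\rho_{v+1}^b-1)\big|\le C|K|/\sqrt N\le\delta_1/4$$

if $c_0$ is small enough. By Markov's inequality, $\operatorname{dist}(KM_v,\mathbb Z^d)\ge\delta_1$ with probability at least $1/2$.

*Case $|K|>c_0\sqrt N$.* Condition further on $Y_v$. We have $(KM_v)^1=\lambda n^1_{v+1}$, where

$$\lambda=\sum_a\frac{K^az_v^aP(a,1)}{Np^1_{v+1}}\in\Big[\frac{c_0}{R\sqrt N},\ 1-\frac\kappa R\Big].$$

The two bounds follow by applying the lower bound on (A.4) to $K$ and to $n_v-K$.

Let $k$ be the least positive integer with $k\lambda\ge1/4$. Then $k\le C\sqrt N$ and $\operatorname{dist}(k\lambda,\mathbb Z)\ge2\delta_2$, where $2\delta_2=\min\{1/4,\kappa/R\}$. For every integer $n$, at least one of $\lambda n$ and $\lambda(n+k)$ is thus at distance $\delta_2$ or more from $\mathbb Z$. It follows that

$$\mathbb P\big(\operatorname{dist}(\lambda n_{v+1}^1,\mathbb Z)\ge\delta_2\big)\ge\frac12\sum_n\min\big\{\mathbb P(n^1_{v+1}=n),\ \mathbb P(n^1_{v+1}=n+k)\big\}\ge c .$$

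The last step uses (F2) and the de Moivre–Laplace local limit theorem: every integer within a fixed multiple of $\sqrt N$ of the mean has probability at least $c/\sqrt N$. ∎

The second lemma shows that no vector chosen in advance can reliably be orthogonal to the smoothing weights.

**Lemma 8.** *There are $c>0$ and an integer $n_1$ such that, for large $N$, all $t\ge v+n_1$ and every $\mathcal G_v^-$-measurable row vector $x$,*

$$\mathbb P\big(|x\beta_v|\ge c|x|\ \big|\ \mathcal G_v^-\big)\ge1/2 .$$

*Proof.* We may assume $|x|=1$. Write $\beta_r=\operatorname{diag}(z_r)\psi_r$. The entries of $\psi_r$ lie in $[R^{-2},R^2]$, and for $r<t$,

$$\psi_r=P\operatorname{diag}(\rho_{r+1})\operatorname{diag}(z_{r+1})\psi_{r+1}.$$

Let $\hat\psi$ be the multiple of $P\operatorname{diag}(G_{v+1})\cdots P\operatorname{diag}(G_{v+n_1})\mathbf 1$ whose first entry is one. It depends only on $Y_{v+1:v+n_1}$. Its entries lie in $[1/R,R]$, since $P(a,b)\le RP(a',b)$ for all $a,a',b$.

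For any $y\in\mathbb R^d$ with $|y|=1$, the subset of the simplex where $|y\cdot G|\le\epsilon$ has measure at most $C\epsilon$. Indeed, if two coordinates of $y$ differ by at least $1/(2d)$, integrate along the corresponding edge direction. Otherwise $|y\cdot G|\ge1/(2d)$ on the whole simplex. By (F1) we can therefore fix $\epsilon>0$, not depending on $n_1$, such that

$$\mathbb P\Big(\Big|\sum_ax^a\hat\psi^aG_v^a\Big|\le2\epsilon\ \Big|\ \mathcal G_v^-\Big)\le\frac14 .$$

Suppose that $|\log\rho_r^b|\le\epsilon'$ for all $b$ and all $v<r\le v+n_1$. Since $z_r$ is a multiple of $G_r$, Theorem B.2 gives

$$d_H(\psi_v,\hat\psi)\le4\varrho^{n_1}\log R+2n_1\epsilon' .$$

Choose first $n_1$ large, then $\epsilon'$ small, and then $N$ large. By (F2), we obtain $\max_a|\psi_v^a/\psi_v^1-\hat\psi^a|\le\epsilon$ with conditional probability at least $3/4$. Hence, with conditional probability at least $1/2$,

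$$|x\beta_v|=\frac{\psi_v^1}{\eta_v\cdot G_v}\,\Big|\sum_ax^aG_v^a\frac{\psi_v^a}{\psi_v^1}\Big|\ge R^{-2}\epsilon .\qquad∎$$

#### A.4.3 Proof of part (i)

Fix $s$ and a particle $j$ of time $s$. For $u\ge s$, let the row vector $K_u$ count its descendants at time $u$ in each regime. This vector is $\mathcal G_{u+\ell}$-measurable. Define the rounding errors

$$e_{u+1}=K_{u+1}-K_uM_u .$$

By (2.2) and (A.4), $\mathbb E[e_{u+1}\mid\mathcal F,J_{1:u}]=0$. For any horizon $t$, the process $W_u=K_u\beta_u$, $s\le u\le t$, is thus a nonnegative martingale for the filtration $\mathcal F\vee\sigma(J_{1:u})$. It satisfies

$$W_u-W_{u-1}=e_u\beta_u,\qquad|K_u|/R\le W_u\le R|K_u|.$$

In particular, $\mathbb E|K_u|\le R^2$. We shall prove that

$$\sum_{u\ge s}\mathbb P(1\le|K_u|\le L)\le CL\qquad(1\le L\le N/2).\tag{A.7}$$

Take $\delta$ from Lemma 7 with $\kappa=\frac12(2R)^{-\ell-1}$, and decrease it if necessary so that $\delta\le1/(2R)$. Define

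$$D_u=\{1\le|K_u|\le L\}\cap O_{u+1}\cap\dots\cap O_{u+\ell+1},$$

$$E_r=\{|K_{r-1}|\le(2R)^{\ell+1}L,\ |e_r|\ge\delta\}\cap O_{r+1}\cap\dots\cap O_{r+\ell+1}.$$

Then $D_u\in\mathcal G^-_{u+\ell+1}$ and $E_r\in\mathcal G^-_{r+\ell+1}$.

*Step 1: a small family soon suffers a rounding error.* Put $v=u+\ell+1$. Start from $K_u^*=K_u$, and obtain $K_{r+1}^*$ by rounding each coordinate of $K_r^*M_r$ to the nearest integer. Then $K_v^*$ is $\mathcal G_v^-$-measurable.

Suppose that $D_u$ holds and that $|e_r|<\delta$ for $u<r\le v$. Then $K_r=K_r^*$ for these $r$. The bounds on the row sums of $M_r$, together with $n_rM_r=n_{r+1}$, give inductively for $u\le r<v$ that

$$1\le|K_{r+1}|\le2R|K_r|,\qquad N-|K_{r+1}|\ge\frac{N-|K_r|}{2R}.\tag{A.8}$$

So $K_v^*$ satisfies (A.6). If also $|e_{v+1}|<\delta$, then $\operatorname{dist}(K_v^*M_v,\mathbb Z^d)<\delta$. Lemma 7 therefore shows that, on $D_u$,

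$$\mathbb P\Big(\max_{u<r\le v+1}|e_r|\ge\delta\ \Big|\ \mathcal G_v^-\Big)\ge\delta .$$

By (A.5), the conditional probability remains at least $\delta/2$ if we also require $O_{v+1},\dots,O_{v+\ell+2}$. On the resulting event, take the first $r>u$ with $|e_r|\ge\delta$. The growth bound in (A.8) applies up to time $r-1$, so $E_r$ holds. Consequently,

$$\frac\delta2\,\mathbb P(D_u)\le\sum_{r=u+1}^{u+\ell+2}\mathbb P(E_r).\tag{A.9}$$

*Step 2: only order $L$ such errors are expected.* Let $\varphi(w)=Lw/(L+w)$, which is concave, and put

$$\Gamma_r=\varphi(W_{r-1})+\varphi'(W_{r-1})(W_r-W_{r-1})-\varphi(W_r)\ge0 .$$

By the martingale property, $\sum_{r=s+1}^t\mathbb E\Gamma_r\le\mathbb E\varphi(W_s)\le R$.

Let $v=r+\ell+1$ and suppose that $v+n_1\le t$. We have $W_r-W_{r-1}=x\beta_v$, where $x=e_rM_r\cdots M_{v-1}$ is $\mathcal G_v^-$-measurable. On $E_r$ we have $|x|\ge c$ and $W_{r-1}\le CL$. By Lemma 8, on $E_r$ the inequality $|W_r-W_{r-1}|\ge c$ holds with probability at least $1/2$ given $\mathcal G_v^-$.

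Since $-\varphi''(w)=2L^2/(L+w)^3\ge c/L$ on $[0,CL+1]$, Taylor's formula shows that $\Gamma_r\ge c/L$ whenever this happens. Hence $\mathbb E\Gamma_r\ge c\,\mathbb P(E_r)/L$. The events $E_r$ do not depend on $t$. Letting $t\to\infty$ and using (A.9), we obtain

$$\sum_{u\ge s}\mathbb P(D_u)\le C\sum_{r>s}\mathbb P(E_r)\le CL.\tag{A.10}$$

*Step 3: the coalescence time.* Let $T_s=\inf\{u\ge s:\#\mathsf A_{s,u}=1\}$ and $x_n=\sum_{u=s}^{s+n-1}\mathbb P(T_s>u)$. The event $\{1\le|K_u|\le L\}$ is contained in $\{T_s>u-\ell\}$, which belongs to $\mathcal G_u$. By (A.5),

$$\mathbb P(1\le|K_u|\le L)\le\mathbb P(D_u)+Ce^{-cN}\,\mathbb P(T_s>u-\ell).$$

Summing and using (A.10) gives

$$\sum_{u=s}^{s+n-1}\mathbb P(1\le|K_u|\le L)\le CL+Ce^{-cN}(\ell+x_n).\tag{A.11}$$

If $T_s>u$, then some particle of time $s$ has between $1$ and $N/2$ descendants at time $u$. Taking $L=N/2$ and summing (A.11) over $j$ yields

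$$x_n\le CN^2+CNe^{-cN}(\ell+x_n).$$

For large $N$ it follows that $x_n\le CN^2$ for every $n$. With $s=0$, this proves $\mathbb ET\le CN^2$. Substituting back into (A.11) proves (A.7).

*Step 4: the number of ancestors.* Let $n=t-s$ and $L=\min\{\sqrt n,N/2\}$. Extinction is permanent, so (A.7) and Markov's inequality give

$$n\,\mathbb P(K_t\ne0)\le\sum_{u=s}^{t-1}\big\{\mathbb P(1\le|K_u|\le L)+\mathbb P(|K_u|>L)\big\}\le CL+\frac{nR^2}L .$$

Thus $\mathbb P(K_t\ne0)\le C/L$. Summing over $j$ gives $\mathbb E\#\mathsf A_{s,t}\le C(1+N/\sqrt{t-s})$. Summing this over $s<t$ and adding $\#\mathsf A_{t,t}=N$ gives the bound on $\mathbb ES_t$. ∎

#### A.4.4 Proof of part (ii)

Let $w_s(j)=\sum_i\omega_t^i\mathbb 1\{B^i_{s,t}=j\}$. By (2.3), $\mathbb E[w_s(j)\mid\mathcal F]=\pi_{s|t}(j)$.

For $1\le s\le t/2$, take $\tilde h_s(x,x')=\sigma_s(x)$, where $\sigma_s$ assigns independent fair signs to the dyadic cubes of side $2^{-n}$. The signs are independent over $s$ and independent of everything else. Set the other terms of $h_t$ to zero. Then

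$$\Delta_t(h_t)=\sum_{1\le s\le t/2}\ \sum_j\{w_s(j)-\pi_{s|t}(j)\}\,\sigma_s(\xi_s^j).$$

The average of $\mathbb E\Delta_t(h_t)^2$ over the signs is at most $\mathcal R_t$. Since $\mu$ has no atoms, the particles of each time $s\ge1$ are almost surely distinct. They therefore lie in different cubes for large $n$. By bounded convergence,

$$\mathcal R_t\ge\sum_{1\le s\le t/2}\mathbb E\sum_j\{w_s(j)^2-\pi_{s|t}(j)^2\}\ge\sum_{1\le s\le t/2}\Big(\frac1{\mathbb E\#\mathsf A_{s,t}}-\frac RN\Big).$$

The second step uses $\sum_jw_s(j)^2\ge1/\#\mathsf A_{s,t}$, Jensen's inequality and (2.1).

By part (i), each summand is at least $(c\min\{N,\sqrt t\}-R)/N$. Enlarging $N_0$ makes this at least $\frac c2\min\{1,\sqrt t/N\}$ for $N,t\ge N_0$. ∎

### A.5 Proof of Proposition 5

The proof of Theorem 2 uses the colouring only through its marginals and (3.2)–(3.4). Under Assumption 2(i), the quantities $U^i$, $p_{ik}$ and $\nu_{ik}$ depend on $i$ only through its regime. We colour the regimes independently.

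Consider a regime containing $n$ new particles, with colour probabilities $p_k$. By Theorem B.3, round the numbers $np_k$ to integers $Q_k$ summing to $n$. Distribute these colours over the $n$ particles by a uniform permutation. The marginals are then correct.

The covariance matrix of $(Q_k)$ has zero row sums and nonpositive off-diagonal entries, and $\operatorname{Var}Q_k\le\min\{1,np_k\}$. Hence, for any reals $y_k$,

$$\operatorname{Var}\sum_kQ_ky_k=\frac12\sum_{k\ne k'}|\operatorname{Cov}(Q_k,Q_{k'})|\,(y_k-y_{k'})^2\le2\sum_k\min\{1,np_k\}\,y_k^2.\tag{A.12}$$

Summing over regimes gives (3.3) with constant $2d$. Since $|Q_k-np_k|\le1$, (3.4) holds with constant $d^4$.

For (3.2), condition on $(Q_k)$, with $i$ ranging over the regime. The conditional mean of $\sum_ix_{i\gamma_i}$ is $\sum_kQ_ky_k$ with $y_k=n^{-1}\sum_ix_{ik}$. By (A.12), its variance is at most $2\sum_{i,k}p_kx_{ik}^2$. The conditional variance is zero if $n=1$. If $n\ge2$, the variance formula for a linear permutation statistic bounds it by $(n-1)^{-1}\sum_{i,k}Q_kx_{ik}^2$, whose mean is at most $2\sum_{i,k}p_kx_{ik}^2$. This proves (3.2).

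The vectors $U^i$ need not be computed. There are at most $d$ distinct rows of $\Lambda_s$. Splitting them, rounding, permuting and building alias tables for the $\nu_{ik}$ takes $O(dN)$ operations in total. ∎

## Appendix B. Technical results

**Theorem B.1** ([1], Theorem 1.3 of the arXiv version, with initial colouring zero). *Given Euclidean vectors $w_1,\dots,w_n$ of norm at most one, a polynomial-time randomized algorithm produces signs $\epsilon_1,\dots,\epsilon_n$ such that*

$$\mathbb E\exp\Big\langle\theta,\sum_i\epsilon_iw_i\Big\rangle\le\exp(20\|\theta\|^2)\qquad\text{for all }\theta .$$

In particular, $\langle\theta,\sum_i\epsilon_iw_i\rangle$ has mean zero and $L^4$ norm at most $C\|\theta\|$.

**Theorem B.2** ([2]). *For positive vectors, let $d_H(x,y)=\max_{a,b}\log\{x^ay^b/(x^by^a)\}$. If $P$ has positive entries, there is $\varrho<1$ such that $d_H(Px,Py)\le\varrho\,d_H(x,y)$ for all positive $x,y$.*

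The pseudometric $d_H$ is unchanged when either argument is rescaled, or when the same positive diagonal matrix is applied to both.

**Theorem B.3** (pivotal sampling [8, 18]). *Given nonnegative reals $x_0,\dots,x_m$ with integer sum, one can draw in $O(m+1)$ operations integers $Q_k\in\{\lfloor x_k\rfloor,\lceil x_k\rceil\}$ with the same sum, such that $\mathbb EQ_k=x_k$ and $\operatorname{Cov}(Q_k,Q_{k'})\le0$ for $k\ne k'$.*
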